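# Understanding $m$-Sharpness Through a Tight Sample Complexity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) generalizes better when its weight perturbation is computed from fewer examples. Random perturbations, and perturbations computed on an independent batch, help little. We quantify these effects for two-layer leaky ReLU networks trained in one pass on a $d$-dimensional Gaussian single-index model with information exponent $k$ and generative exponent $q\ge3$. Up to logarithmic factors, SAM with batch size $m$ needs $d^{q/2}m^{q/2-1}$ examples to find the hidden feature when $m\le d$, and $\min\{md^{q-2},d^{k-1}\}$ examples when $d\le m\le d^{k-1}$. The lower bound holds for all biases, perturbation radii and step sizes, even adaptive ones. A constant radius attains it outside a polylogarithmic window around $m=d$, under a nondegeneracy condition on the labels when $m>d$. In contrast, SGD, random perturbations and independent-batch SAM need $d^{k-1}$ examples at every batch size.

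## 1 Introduction

The optimizer can strongly influence how much data a neural network needs. SAM (Foret et al., 2021) is a prominent example. It moves the weights uphill on a batch of $m$ examples and evaluates the descent gradient at the perturbed point, on the same batch.

Andriushchenko and Flammarion (2022) isolated what a theory of this method has to explain. In their experiments, the improvement grows continuously as $m$ decreases. It almost disappears if the perturbation is random or comes from another batch. They argued that neither PAC-Bayes bounds nor flatness account for this ranking, and compared the implicit biases of $m=1$ and of the full batch on diagonal linear networks. This leaves a quantitative question for non-linear networks: *how many examples does $m$-SAM need as a function of $m$, and can tuning the radius make up for a large $m$?*

We answer it in a standard model of feature learning. The answer is

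$$
n_*(m)=\begin{cases}
d^{q/2}\,m^{q/2-1}, & 1\le m\le d,\\
m\,d^{q-2}, & d\le m\le d^{k-q+1},\\
d^{k-1}, & m\ge d^{k-q+1}.
\end{cases}\tag{1}
$$

This curve is continuous and nondecreasing. It joins the conjectured limit $d^{q/2}$ of efficient algorithms to the rate $d^{k-1}$ of online SGD. Our contributions are the following:

- We prove that no tuning lets $m$-SAM learn from fewer than $n_*(m)$ examples, up to logarithms (Theorem 1).
- We prove that random and independent-batch perturbations do not improve on the exponent of SGD (Theorem 2).
- We prove matching upper bounds in all three regimes (Theorem 3) and translate the bounds into test error (Corollary 4).

## 2 Background on $m$-SAM and Single-Index Models

**Related work.** Wen et al. (2023) identify the sharpness measures that full-batch and single-example SAM reduce near minima. Behdin et al. (2023) study the role of $m$ through linear stability, and Luo et al. (2025) through gradient noise. These works do not give a sample complexity in terms of $m$.

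For single-index models, Ben Arous et al. (2021) established the rate $d^{k-1}$ of online SGD with small steps; see also Barzilai and Shamir (2026). Damian et al. (2024) proved that $d^{q/2}$ examples are necessary for statistical-query and low-degree algorithms, and that this many suffice. Gradient methods can be accelerated by explicit smoothing (Damian et al., 2023), by averaging a suitable gradient oracle over many random perturbations (Chen et al., 2025), or by averaging Langevin iterates (Wei et al., 2026).

We borrow two ideas from this literature. First, reusing an example exposes powers of its label (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024). The last of these works is the closest to ours. It covers SAM with $m=1$ when a polynomial of the label has information exponent at most two. Tsiolis et al. (2025) show how a learning rate weights the different powers. Second, smoothing works by exploiting the input norm (Joshi et al., 2025). We show that $m$ controls the strength of both effects, and that no radius can extract more from them.

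**Data.** Let $x\sim\mathcal N(0,I_d)$, let $\theta$ be a unit vector, and put $z^*=\langle\theta,x\rangle$. We write $\mathrm{He}_j$ for the monic Hermite polynomials, and $\varphi,\Phi$ for the Gaussian density and distribution function.

**(A1)** *The label $y$ depends on $x$ only through $z^*$, by a law that does not depend on $d$. It takes finitely many nonzero values, with $\mathbb Ey=0$ and $\mathbb Ey^2=1$.*

For a label value $y_0$, let $c_j(y_0)=\mathbb E[\mathbf 1_{y=y_0}\mathrm{He}_j(z^*)]$. The information and generative exponents are

$$
k=\min\{j\ge1:\mathbb E[y\,\mathrm{He}_j(z^*)]\ne0\},\qquad q=\min\{j\ge1:c_j\not\equiv0\}.
$$

**(A2)** $3\le q\le k<\infty$.

**(A3)** *Either $k=q$ or $\mathbb E[y^2\mathrm{He}_q(z^*)]\neq0$.*

We use (A3) only for the upper bound with $m>d$. It is automatic when $y$ takes at most three values, because $1,y,y^2$ then span all functions of $y$.

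Every pair $(q,k)$ in (A2) occurs. Let $f_j$ be a small multiple of $P_j\mathbf 1_{[-1,1]}/\varphi$, where $P_j$ is the Legendre polynomial. Take labels proportional to $\pm1,\pm2$ with probabilities $\frac14(1+\operatorname{sign}(y)f_k(z^*)\pm f_q(z^*))$, using the plus sign for the larger magnitude. This law satisfies (A1)–(A3).

**Network and algorithms.** We train the first layer of $f(x)=\sum_{j=1}^Na_j\sigma(\langle w_j,x\rangle+b_j)$ on the correlation loss $-yf(x)$. Here $a_j=\pm1$ and $\sigma(t)=\max\{t,\alpha t\}$ for a fixed $\alpha\in(0,1)$. The width is at most polynomial in $d$. The $w_j$ start independent and uniform on the unit sphere.

The gradient separates over neurons. For one neuron and a batch $I$, let $S_I(v)=\sum_{i\in I}ay_i\sigma'(\langle v,x_i\rangle+b)x_i$. On a fresh batch $I_t$ of size $m$, **$m$-SAM** performs

$$
v_t=w_t-\frac{\rho_t}{m}S_{I_t}(w_t),\qquad
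G_t=(I_d-w_tw_t^\top)S_{I_t}(v_t),\qquad
w_{t+1}=\frac{w_t+\eta_tG_t}{\|w_t+\eta_tG_t\|}.\tag{2}
$$

This is the update of Andriushchenko and Flammarion (2022), with the spherical constraint also used by Arnaboldi et al. (2024). The three **baselines** change only $v_t$:

- SGD uses $v_t=w_t$.
- Random perturbation uses $v_t\sim\mathcal N(w_t,\rho_t^2I_d)$.
- Independent-batch SAM uses $v_t=w_t-\frac{\rho_t}mS_{J_t}(w_t)$ for a second fresh batch $J_t$ of size $m$.

We call the hyperparameters $a$, $b$, $\rho_t\ge0$, $\eta_t\ge0$ *admissible* if they are chosen before the batches and perturbation of the current step are drawn. They may vary between neurons and steps, and may depend on the whole past and on $\theta$.

**Notation.** We put $L=\log d$ and take $d$ large. Constants may depend on the label law, on $\alpha$, and on the target accuracy. The symbols $\lesssim$ and $\tilde O$ also hide fixed powers of $L$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $d$.

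## 3 Understanding the Limits of Weight Perturbations

**Why the radius cannot replace a small $m$.** We start with the intuition. Let $g_i=ay_i\sigma'(\langle w,x_i\rangle+b)$. The ascent step lowers the preactivation of the first example by

$$
\frac\rho m\Big(g_1\|x_1\|^2+\sum_{l\ge2}g_l\langle x_1,x_l\rangle\Big).
$$

The bracket contains noise of size $\sqrt{md}$ and two useful terms. The term $g_1d$ carries the label and has relative size $\sqrt{d/m}$. The term $g_1(z_1^*)^2$ carries the hidden coordinate and has relative size $(md)^{-1/2}$. It can stand in for two powers of the overlap $\langle w,\theta\rangle$. Neither ratio depends on $\rho$. We therefore define

$$
\tau=(md)^{-1/2},\quad \chi=\min\{1,\sqrt{d/m}\},\quad \varepsilon=(d\min\{m,d\})^{-1/4},\quad \kappa=\varepsilon^{k-1}+\chi\varepsilon^{q-1}.
$$

The bottleneck of training lies at overlap $\varepsilon$, where the signal per example is $\kappa$. Direct substitution gives $n_*/4\le d\varepsilon^2/\kappa^2\le n_*$.

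**Theorem 1.** *Assume (A1) and (A2). There is a constant $C$ such that, for every $m\ge1$, all admissible hyperparameters, and every $T$ with $mT\le n_*(m)/L^C$, the iterates of $m$-SAM satisfy w.o.p.*

$$
\max_{t\le T}\max_{j\le N}|\langle w_{j,t},\theta\rangle|\le L^C\varepsilon=o(1).
$$

**Reusing the batch is necessary.** Both useful terms vanish if the perturbation is independent of the descent batch.

**Theorem 2.** *Assume (A1) and (A2). There is a constant $C$ such that, for each baseline, every $m\ge1$, all admissible hyperparameters, and every $T$ with $mT\le d^{k-1}/L^C$, w.o.p.*

$$
\max_{t\le T}\max_{j\le N}|\langle w_{j,t},\theta\rangle|\le L^C/\sqrt d.
$$

Both proofs are in App. C.

## 4 Understanding the Benefit of Low $m$

**The lower bound is attained.** The next result uses one constant radius and randomly drawn, fixed biases.

**Theorem 3.** *Assume (A1) and (A2), and fix $\delta\in(0,1)$. Consider either of the following cases:*

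1. *$m\le d/L^4$, and $s$ is a sufficiently large constant.*
2. *$dL^4\le m\le d^{k-1}$, (A3) holds, and $s=L^2$.*

*There are constants $C_1,\dots,C_4$ with the following property. Let $N\ge L^2(1+\sqrt{d/m})$. Draw the $a_j$ uniformly from $\{\pm1\}$ and the $b_j$ uniformly from $[-B,B]$, all independently, where $B=C_1s(1+\sqrt{d/m})$. Run $m$-SAM with*

$$
\rho_t=s\sqrt{m/d},\qquad \eta_t=\min\Big\{\frac{L^{-C_2}}{\sqrt{d\,n_*(m)}},\ \frac{L^{-C_3}}{\|G_t'\|}\Big\},
$$

*where $G_t'$ is the neuron's gradient from (2), computed on an additional fresh batch. Then w.o.p. some neuron reaches $|\langle w_{j,t},\theta\rangle|\ge1-\delta$ within $L^{C_4}n_*(m)$ examples.*

The proof is in App. D. Several remarks are in order:

- These hyperparameters are admissible, so Theorems 1 and 3 match.
- The second term in $\eta_t$ only prevents overshooting with large batches. In case 1 it is w.o.p. inactive until the target overlap is reached.
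- For binary labels, $q=k$. The gain over the baselines is then $(d/m)^{k/2-1}$ up to logarithms, and it ends at $m=d$. If $q<k$, a gain persists until $m=d^{k-q+1}$.
- Since $\sigma$ is homogeneous, large biases with unit weights are equivalent to biases in $[-1,1]$ with weights of norm $1/B$.

**Consequences for the test error.** To fit the output layer, fix a finite grid $(t_l)$ and form the bounded features

$$
\sigma(\langle w_{j,t},x\rangle-t_l)-\sigma(\langle w_{j,t},x\rangle-t_{l+1})
$$

from all neurons and checkpoints. Add a constant feature. Let $\mathcal F$ be the set of linear combinations with coefficient $\ell_1$-norm at most a constant $A$.

**Corollary 4.** *In the settings of Theorems 1 and 2, w.o.p. every $f\in\mathcal F$ has $\mathbb E(y-f(x))^2\ge1-o(1)$, which is asymptotically the error of predicting zero. Conversely, for every $\delta'>0$ there are a grid, $A$ and $\delta$ such that, in the setting of Theorem 3, least squares over $\mathcal F$ on $\lceil L^2\rceil$ fresh examples is w.o.p. within $\delta'$ of the Bayes error.*

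## 5 Conclusions

In this model, the sample complexity of $m$-SAM follows the three-piece law (1). The ascent step writes information about each example into that example's own preactivation, and the rest of the batch masks it. This gives a benefit that decays continuously with $m$ and is absent for random and independent-batch perturbations. The argument does not involve the flatness of minima.

Our results concern Gaussian inputs, discrete labels, the correlation loss, and one pass of the unnormalized ascent rule (2). The upper bound omits the window $d/L^4<m<dL^4$, and we do not claim tightness for $m>d$ without (A3). The lower bounds apply to the trained neurons and bounded output layers, not to arbitrary post-processing of the trajectory.

# Appendix

**Organization of the appendix.**

- App. A: notation and auxiliary lemmas.
- App. B: fluctuations of the $m$-SAM gradient.
- App. C: proofs of the lower bounds.
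- App. D: proofs of the upper bound and of the test error statement.

## A Auxiliary Lemmas

We fix a neuron and a step, and condition on the past. Replacing $y$ by $ay$, we take $a=1$. We may assume $m\le d^{k-1}$, since otherwise the lower bounds allow no step.

Write $\theta=\mu w+\nu e$, where $e\perp w$ is a unit vector and $\nu=\sqrt{1-\mu^2}$. Decompose each input as

$$
x_i=X_i+\bar x_i,\qquad X_i=z_iw+\xi_ie.
$$

The $\bar x_i$ are standard Gaussian in dimension $d-2$ and independent of all $(y_l,X_l)$. Set

$$
g_i=y_i\sigma'(z_i+b),\qquad \psi_i=y_i\sigma'(\langle v,x_i\rangle+b).
$$

Both $|g_i|$ and $|\psi_i|$ lie between positive constants. We have $\langle G,\theta\rangle=\nu\sum_i\psi_i\xi_i$, with mean $mD$, where $D=\nu\,\mathbb E[\psi_1\xi_1]$ is the *drift*.

Let $\hat\mu=|\mu|+d^{-1/2}$. The lower bounds will use the condition

$$
\sqrt m\,\hat\mu^{k-1}\le1.\tag{H}
$$

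The variables we average have polynomially bounded second moments. Restricting them to a w.o.p. event therefore changes their means by less than any power of $1/d$. We use this without further comment.

**Lemma 5.** *Let $x$ be standard Gaussian in any dimension, with $y$ generated from $z^*$ as above. Let $v$ be a unit vector and $|h|\le1$. Let $Q$ be a polynomial of total degree at most $3$ and of degree at most $i\le2$ in $z^*$. Then*

$$
|\mathbb E[y\,h(\langle v,x\rangle)Q(x)]|\le C\|Q\|_2\,|\langle v,\theta\rangle|^{k-i}.
$$

*Proof.* Put $v_\theta=\langle v,\theta\rangle$. We may assume $|v_\theta|\le1/2$. In a Hermite basis adapted to $\theta$, the function $\mathbb E[y|z^*]Q$ only involves elements of degree $l\ge k-i$ in $z^*$ and degree $l'\le3$ in the other coordinates. The normalized polynomial $\mathrm{He}_{l+l'}(\langle v,x\rangle)$ has squared mass at most $\binom{l+l'}{l}v_\theta^{2l}$ on elements of bidegree $(l,l')$. Summing over these bidegrees gives $O(v_\theta^{2(k-i)})$. Now apply Cauchy–Schwarz. ∎

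In particular, $\|\mathbb E[g_1X_1]\|\le C|\mu|^{k-1}$.

**Lemma 6.** *Suppose $|\mu|\lesssim\varepsilon$. Given $(y,z)$ with $|z|\le L$, the variable $\xi$ has density at most $C\varphi$, and $|\mathbb E[\xi^p\mid y,z]|\lesssim\varepsilon^{q-p}$ for odd $p<q$.*

*Proof.* Let $\pi_y(t)$ be the probability of the label $y$ given $z^*=t$. The conditional density is proportional to $\pi_y(\mu z+\nu\xi)\varphi(\xi)$. The Hermite addition formula gives

$$
\int\pi_y(\mu z+\nu\xi)\mathrm{He}_p(\xi)\varphi(\xi)\,d\xi=\nu^p\sum_{n\ge0}c_{n+p}(y)\frac{\mu^n\mathrm{He}_n(z)}{n!}.
$$

We have $|c_j(y)|\le\sqrt{j!}$ and $|\mathrm{He}_n(z)|\le(L+\sqrt n)^n\le(4L)^n\sqrt{n!}$. For $p=0$ the sum is therefore $c_0(y)+o(1)$, with $c_0(y)>0$. For $1\le p<q$ it starts at $n=q-p$ and is $\tilde O(\varepsilon^{q-p})$. An odd monomial is a combination of odd Hermite polynomials of no larger degree, which gives the claim. ∎

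**Lemma 7.** *Let $\bar x,\bar x'$ be independent standard Gaussians in dimension $d-2$, and let $c\le u_1^2+u_2^2\le C$. Let $H$ be the distribution function of*

$$
d^{-1/2}\big(u_1(\|\bar x\|^2-d)+u_2\langle\bar x,\bar x'\rangle\big).
$$

*For each fixed $i\ge1$, $H^{(i)}$ is uniformly within $o(1)$ of the $i$-th derivative of the $\mathcal N(0,2u_1^2+u_2^2)$ distribution function. In particular, it is bounded.*

*Proof.* The characteristic function is

$$
e^{-\mathrm itu_1\sqrt d}\big(1-2\mathrm itu_1/\sqrt d+t^2u_2^2/d\big)^{-(d-2)/2}.
$$

It converges to $e^{-(2u_1^2+u_2^2)t^2/2}$, uniformly in $(u_1,u_2)$ and bounded $t$. Its modulus is at most $(1+2ct^2/d)^{-(d-2)/4}$. For every fixed $J$ and large $d$, this is at most $C_J(1+t^2)^{-J}$. Fourier inversion and dominated convergence finish the proof. ∎

**Lemma 8.** *Assume (H). Let $v=w-cS$ with $c\ge0$, where $S$ is either standard Gaussian or $S_J(w)$ for a fresh batch with $1\le|J|\le m$. Then w.o.p. $|\langle v,\theta\rangle|\lesssim\hat\mu\|v\|$, uniformly in $c$.*

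*Proof.* Let $\bar S$ be the part of $S$ orthogonal to $w$ and $e$. W.o.p., $\|S-\bar S\|\lesssim\|\bar S\|/\sqrt d$. For a batch, this holds because $\|\bar S\|\gtrsim\sqrt{|J|d}$, while Lemma 5, (H) and subgaussian concentration give $\|S-\bar S\|\lesssim\sqrt{|J|}$.

Since $c\|\bar S\|\le\|v\|$, we get $c\|S-\bar S\|\lesssim\|v\|/\sqrt d$. Hence $1=\|w\|\le2\|v\|$ and $|\langle v,\theta\rangle|\le|\mu|+\tilde O(\|v\|/\sqrt d)$. ∎

## B Fluctuations of the $m$-SAM Gradient

The examples in a batch are coupled through the perturbation. We show that this coupling acts through only four scalars.

**Lemma 9.** *Suppose $\sqrt m\,\|\mathbb E[g_1X_1]\|=O(1)$. Uniformly in $b$ and $\rho>0$, the $m$-SAM gradient satisfies w.o.p.*

$$
|\langle G,\theta\rangle-mD|\lesssim\sqrt m+md^{-1/2}\hat\mu^{k-2},\qquad
\|G\|\lesssim\sqrt{md}+m\hat\mu^k+|\langle G,e\rangle|.
$$

*Under (H), the hypothesis holds and, in addition, $\|G\|\gtrsim\sqrt{md}$ w.o.p.*

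*Proof.* **Representation.** Let $u=g/\|g\|\in\mathbb R^m$, and write $\sum_iu_i\bar x_i=R\mathbf n$ with $\|\mathbf n\|=1$. The matrix with rows $\bar x_i$ can be represented as $Ru\mathbf n^\top+(I-uu^\top)\tilde X$, where $\tilde X$ is an independent Gaussian matrix. Then $\gamma=\tilde X\mathbf n$ is standard Gaussian in $\mathbb R^m$ and independent of $R$ and all $(y_i,X_i)$. Since $\sigma'$ depends only on the sign of its argument,

$$
\psi_i=y_i\sigma'(A_i-\gamma_i),\qquad A_i=\frac{z_i+b}{\varsigma}-\vartheta g_i-\langle V,X_i\rangle,
$$

where

$$
\varsigma=\frac{\rho\|g\|R}{m},\qquad \vartheta=\frac{R-\langle u,\gamma\rangle}{\|g\|},\qquad V=\frac1R\sum_lu_lX_l.
$$

W.o.p., $R=\sqrt d+\tilde O(1)$, $|\langle u,\gamma\rangle|\lesssim1$ and $\|V\|\lesssim d^{-1/2}$.

The events $\{A_i>\gamma_i\}$ are half-spaces in $(X_i,g_i,\gamma_i)$, a class of bounded VC dimension. Truncate $\xi_i$ and $\gamma_i$ at $L$ and apply the VC inequality. W.o.p., the sums of $\psi_i\xi_i$, $\psi_i\gamma_i$, $\psi_ig_i$, $\psi_i^2$, $g_i\gamma_i$ and $g_i^2$ are then within $\tilde O(\sqrt m)$ of their means, simultaneously for all fixed values of $(\varsigma,\vartheta,V)$. In the rest of this proof, expectations are over one example with these parameters frozen.

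**The component along $e$.** Since $\mathbb E[y\xi]=0$,

$$
\langle G,e\rangle=(1-\alpha)m\Psi+\tilde O(\sqrt m),\qquad \Psi=\mathbb E[y\xi\Phi(A)].
$$

Define $\varsigma_0=\rho\sqrt{d\,\mathbb Eg_1^2/m}$, $\vartheta_0=\sqrt{d/(m\mathbb Eg_1^2)}$ and $t=\varsigma_0/\varsigma$. Then $t$ lies between positive constants, and $t=1+\tilde O(\min\{m,d\}^{-1/2})$. Moreover,

$$
\frac{\vartheta}{t\vartheta_0}=\frac{R(R-\langle u,\gamma\rangle)}d=1+\tilde O(d^{-1/2}).
$$

Replacing $\vartheta$ by $t\vartheta_0$ thus changes $\Psi$ by $\tilde O(m^{-1/2})$. After this replacement,

$$
\partial_t\Psi=t^{-1}\mathbb E[y\xi\varphi(A)(A+\langle V,X\rangle)],\qquad \nabla_V\Psi=-\mathbb E[y\xi X\varphi(A)].
$$

Both are $O(1)$, which suffices for $m\le d$.

For $m>d$, deleting $t\vartheta_0g$ from $A$ changes these two expressions by $O(\chi)$, because $\varphi(A)$ and $A\varphi(A)$ are Lipschitz. Next use

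$$
\varphi(A)=-\mathbb E_\gamma[\gamma\mathbf 1_{\gamma<A}],\qquad A\varphi(A)=-\mathbb E_\gamma[(\gamma^2-1)\mathbf 1_{\gamma<A}].
$$

The indicator is now a ridge function of $(X,\gamma)$ in the direction $(tw/\varsigma_0-V,-1)$, whose normalized overlap with $\theta$ is $\tilde O(\hat\mu)$. By Lemma 5, both derivatives are $\tilde O(\chi+\hat\mu^{k-2})$.

In both cases, $\Psi$ is within $\tilde O(m^{-1/2}+d^{-1/2}\hat\mu^{k-2})$ of its deterministic value at $t=1$, $V=0$. Hence $\langle G,e\rangle$ is w.o.p. within the claimed distance of a constant, and therefore of its mean.

**The norm.** Let $\bar G=\sum_i\psi_i\bar x_i$ and $\psi^\perp=\psi-\langle\psi,u\rangle u$. The matrix $\tilde X(I-\mathbf n\mathbf n^\top)$ is independent of $\psi$ given $\mathbf n$, so

$$
\|\bar G\|^2=\big(R\langle\psi,u\rangle+\langle\psi^\perp,\gamma\rangle\big)^2+\|\psi^\perp\|^2R'^2,\tag{3}
$$

where $R'^2$ is chi-square with $d-3$ degrees of freedom. We claim that

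$$
|\langle\psi^\perp,\gamma\rangle|\lesssim\sqrt d\,\|\psi^\perp\|+\mathbf 1_{m>d}\big(\sqrt d\,m^{1/4}+\sqrt m+m\hat\mu^k\big).\tag{4}
$$

For $m\le d$, this is Cauchy–Schwarz. For $m>d$, write $\psi_i^\perp=y_iF(X_i,\gamma_i+\vartheta g_i)$ with

$$
F(X,t)=\sigma'\Big(\frac{z+b}\varsigma-\langle V,X\rangle-t\Big)-\frac{\langle\psi,g\rangle}{\|g\|^2}\,\sigma'(z+b).
$$

We also freeze the bounded coefficient of the second term. Lemma 5 gives $|\mathbb E[yF(X,\gamma)\gamma]|\lesssim\hat\mu^k$. A Gaussian change of variables gives

$$
\mathbb E[yF(X,\gamma)\gamma]=\mathbb E\big[yF(X,\gamma+\vartheta g)(\gamma+\vartheta g)e^{-\vartheta g\gamma-\vartheta^2g^2/2}\big].
$$

Since $\vartheta=O(\chi)$, the right side differs from $\mathbb E[yF(X,\gamma+\vartheta g)\gamma]$ by at most $C\chi\|yF(X,\gamma+\vartheta g)\|_2$. By uniform concentration, the square of this norm is $\|\psi^\perp\|^2/m+\tilde O(m^{-1/2})$. This proves (4).

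The upper bound on $\|G\|$ follows from (3) and (4). For the lower bound, $\psi_ig_i\ge\alpha g_i^2$ gives

$$
c\sqrt{md}\le R\langle\psi,u\rangle\le\|\bar G\|+|\langle\psi^\perp,\gamma\rangle|.
$$

By (3), the first term in (4) is $\tilde O(\|\bar G\|)$. Under (H), the remaining terms are $\tilde O(d^{-1/4}\sqrt{md})$. Hence $\|\bar G\|\gtrsim\sqrt{md}$. ∎

## C Proofs of the Lower Bounds

### C.1 The Drift Is Small for Every Radius

**Lemma 10.** *Let $\xi,\zeta$ be independent, with all fixed absolute moments $\tilde O(1)$. Suppose that, for odd $p<q$,*

$$
|\mathbb E\xi^p|\lesssim\varepsilon^{q-p},\qquad |\mathbb E\zeta^p|\lesssim\varepsilon^{q-p}+|\mathbb E\zeta|.
$$

*Let $f(-\xi,-\zeta)=f(\xi,\zeta)$, and suppose $|\partial_\xi^pf|+|\partial_\zeta^pf|\lesssim M\varepsilon^p(1+|\xi|+|\zeta|)^C$ for $0\le p\le q$. Then*

$$
|\mathbb E[\xi f(\xi,\zeta)]|\lesssim M(\varepsilon^{q-1}+\varepsilon|\mathbb E\zeta|).
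$$

*Proof.* The function $J=\xi f$ is odd, so

$$
2\mathbb EJ=\mathbb E[J(\xi,\zeta)-J(-\xi,\zeta)]+\mathbb E[J(-\xi,\zeta)-J(-\xi,-\zeta)].
$$

Expand the first difference around $\xi=0$, with a remainder of order $q$. Only odd powers survive, and $\partial^p_\xi J$ carries a factor $M\varepsilon^{p-1}$. By independence, each term is $\tilde O(M\varepsilon^{q-1})$.

Expand the second difference in $\zeta$ in the same way. Now $\partial_\zeta^pJ$ carries a factor $M\varepsilon^p$, so the total is $\tilde O(M(\varepsilon^q+\varepsilon|\mathbb E\zeta|))$. ∎

**Lemma 11.** *If $|\mu|\lesssim\varepsilon$ and (H) holds, then $m$-SAM has $|D|\lesssim\kappa$, uniformly in $b$ and $\rho>0$.*

*Proof.* Condition on all $(y_l,z_l)$, with $|z_l|\le L$. The $\xi_l$ remain independent and satisfy Lemma 6. Put

$$
\zeta=\frac\tau\varepsilon\sum_{l\ge2}g_l\xi_l .
$$

Apply Hoeffding's inequality to the variables $g_l\,\mathbb E[\xi_l\mid y_l,z_l]$. They have size $\tilde O(\varepsilon^{q-1})$ and, by Lemma 5, mean $\tilde O(\varepsilon^{k-1})$. So, w.o.p. over the conditioning,

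$$
\varepsilon|\mathbb E\zeta|\lesssim m\tau\,\varepsilon^{k-1}+d^{-1/2}\varepsilon^{q-1}.\tag{5}
$$

In particular, $|\mathbb E\zeta|\lesssim1$.

The squared coefficients of $\zeta$ sum to $O(1/(d\varepsilon^2))=O(1)$. Its cumulants of each fixed order at least two are therefore bounded. Those of odd order $3\le p<q$ are $\tilde O(\varepsilon^{q-p})$, because every term in an odd cumulant of $\xi_l$ contains an odd moment. Converting back to moments shows that $(\xi_1,\zeta)$ satisfies the hypotheses of Lemma 10.

**The case $m\le d$.** Integrate over all $\bar x_l$. The perturbed preactivation of the first example is positive with probability

$$
f(\xi_1,\zeta)=H(h_0-\tau g_1\xi_1^2-\varepsilon\xi_1\zeta).
$$

Here $h_0$ is fixed by the conditioning, and $H$ is as in Lemma 7 with $u_1=g_1/\sqrt m$ and $u_2^2=\sum_{l\ge2}g_l^2/m$. Only $h_0$ depends on $\rho$. Since $\tau=\varepsilon^2$, Lemma 10 applies with $M=1$. The constant part $\alpha$ of $\sigma'$ contributes $\alpha\mathbb E[y\xi]=0$ after averaging over the conditioning. Together with (5) and $m\tau\le1$, this gives $|D|\lesssim\kappa$.

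**The case $m>d$.** Let $\psi_1^\circ$ be the value of $\psi_1$ when the first example is omitted from the ascent sum. Lemmas 5 and 8 give $|\mathbb E[\psi_1^\circ\xi_1]|\lesssim\varepsilon^{k-1}$, without conditioning.

To bound the effect of $\psi_1-\psi_1^\circ$, condition also on $\|\bar x_1\|$, which is of order $\sqrt d$ w.o.p. The variable $\tau\langle\bar x_1,\sum_{l\ge2}g_l\bar x_l\rangle$ is then Gaussian, with standard deviation $\varsigma$ of order one. The two activation probabilities differ by

$$
f(\xi_1,\zeta)=-\frac{\tau g_1\|x_1\|^2}{\varsigma}\int_0^1\varphi\Big(\frac{h_0'-t\tau g_1\|x_1\|^2-\varepsilon\xi_1\zeta}{\varsigma}\Big)dt,
$$

where $h_0'$ is fixed and $\|x_1\|^2=\|\bar x_1\|^2+z_1^2+\xi_1^2$. Since $\tau d=\chi$ and $\tau=\chi\varepsilon^2$, Lemma 10 applies with $M=\chi$. As $\chi m\tau=1$, (5) bounds the result by $\tilde O(\chi\varepsilon^{q-1}+\varepsilon^{k-1})$. ∎

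### C.2 Proofs of Theorems 1 and 2

**One-step bounds.** There is a power $P\ge1$ of $L$ such that, under (H), all four methods satisfy w.o.p.

$$
|\langle G,\theta\rangle-mD|\le\tfrac12P\sqrt m,\qquad \|G\|\ge\sqrt{md}/P.\tag{6}
$$

For $m$-SAM with $\rho>0$, this is Lemma 9.

For a baseline, condition on $v$. The examples are then independent. By Lemmas 5 and 8, their contributions to $\langle G,\theta\rangle$ have conditional mean $\tilde O(\hat\mu^{k-1})$. This gives the first bound and $|D|\lesssim\hat\mu^{k-1}$. The part of $G$ orthogonal to $w,\theta,v$ is conditionally Gaussian with variance $\|\psi\|^2$ per coordinate, which gives the second bound. This argument also covers $m$-SAM with $\rho=0$.

For Theorem 2, redefine $\varepsilon=d^{-1/2}$, $\kappa=\varepsilon^{k-1}$ and $n_*=d^{k-1}$. In both theorems, set $\bar\mu=P^2L^2\varepsilon$. W.o.p., $|\mu_0|<\bar\mu/4$.

We may assume $T\ge1$, so that $m\le n_*/L^C$. For large $C$, condition (H) then holds whenever $|\mu|\le\bar\mu$. For $m$-SAM with $m\le d$, this follows from $m\varepsilon^4=1/d$. In the other cases it follows from $n_*\le d^{k-1}$.

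On this range of $\mu$, Lemma 11 and the baseline estimate give $|D|\le\kappa'/2$, where $\kappa'$ is $\kappa$ times a power of $L$ that does not depend on $C$. Increasing $C$, we obtain

$$
mT\kappa'^2\le d\varepsilon^2,\qquad m\kappa'^2\le1 .
$$

The second inequality follows from the first when $d\varepsilon^2=1$, and from $m\kappa^2\le4/d$ otherwise. Call a step *good* if (6) holds. On a good step, $|\langle G,\theta\rangle|\le P\sqrt m$.

**Contraction.** Put $r_t=\eta_t\sqrt{md}/P$. On a good step with $|\mu_t|\le\bar\mu$,

$$
|\mu_{t+1}|\le\frac{|\mu_t+\eta_t\langle G_t,\theta\rangle|}{\sqrt{1+r_t^2}},\qquad |\eta_t\langle G_t,\theta\rangle|\le\frac{P^2r_t}{\sqrt d}.
$$

Such a step increases $|\mu|$ by at most $P^2/\sqrt d\le\bar\mu/L^2$.

Suppose also that $|\mu_t|\ge\bar\mu/4$. If $r_t>1$, then $|\mu_{t+1}|\le|\mu_t|/\sqrt2+\bar\mu/L^2\le|\mu_t|$. If $r_t\le1$, the inequality $(1+r_t^2)^{-1/2}\le1-r_t^2/4$ gives $|\mu_{t+1}|\le|\mu_t|+U_t$, where

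$$
U_t=\operatorname{sign}(\mu_t)\,\eta_t\langle G_t,\theta\rangle\mathbf 1_{\rm good}-\bar\mu r_t^2/32 .
$$

Set $U_t=0$ when $r_t>1$ or $|\mu_t|>\bar\mu$.

**No escape.** Let $\Theta=\bar\mu d/(32P^4)$ and $Y_t=\Theta P^2r_t/\sqrt d$. When $U_t$ is not set to zero, Hoeffding's lemma gives

$$
\mathbb E[e^{\Theta U_t}\mid\text{past}]\le\exp\big(Y_t\sqrt m\,\kappa'+Y_t^2/2-Y_t^2\big)\le e^{m\kappa'^2/2}.
$$

The final bound is trivial otherwise.

Suppose $|\mu|$ first exceeds $\bar\mu$ at time $t_2\le T$, and all earlier steps are good. Let $t_1-1$ be the last earlier time with $|\mu|<\bar\mu/4$. Then $|\mu_{t_1}|\le\bar\mu/2$, so $\sum_{t_1\le t<t_2}U_t\ge\bar\mu/2$. For fixed $t_1,t_2$, Markov's inequality bounds the probability of this last event by

$$
\exp\big(-\Theta\bar\mu/2+mT\kappa'^2/2\big)\le\exp\big(-d\varepsilon^2(L^4/64-1)\big).
$$

Since $d\varepsilon^2\ge1$, a union bound over pairs of times and over neurons proves both theorems. ∎

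## D Proof of the Upper Bound

### D.1 The Drift of a Well-Placed Neuron

Take $\rho=s\sqrt{m/d}$ and $|b|\ge L$. Then $g_i=\sigma'(b)y_i$ for all $i$ w.o.p. Put

$$
r=\frac1{s\sigma'(b)},\qquad \Lambda=rb,\qquad h=\tau d=\sqrt{d/m}.
$$

Integrating over the $\bar x_l$ gives, up to a negligible error,

$$
D=(1-\alpha)\,\mathbb E\big[y\,\nu\xi\,H\big(\Lambda-hy+\langle p,X\rangle-\tau y\|X\|^2\big)\big],\qquad p=rw-\tau\sum_{l\ge2}y_lX_l.\tag{7}
$$

Here $(y,X)$ is the first example, and $H$ is as in Lemma 7 with $u_1=y/\sqrt m$ and $u_2^2=\sum_{l\ge2}y_l^2/m$.

Condition on $y_2,\dots,y_m$. By the definition of $q$, each $X_l$ has the moments of a standard planar Gaussian up to order $q-1$. We replace $X_2,\dots,X_m$ by such Gaussians one at a time, as in Lindeberg's method. Since $H^{(q)}$ is bounded, Taylor's formula bounds the total change in (7) by

$$
O(m\tau^q)=O(\chi\varepsilon^{2q-2}).\tag{8}
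$$

From now on, $p\sim\mathcal N(rw,u_2^2I_2/d)$ is independent of $(y,X)$.

We sum over the value of $y$ and split $\pi_y=c_0(y)+(\pi_y-c_0(y))$. The constant part contributes zero, by reflecting the $e$-components of $X$ and $p$. The other part is orthogonal to all polynomials of degree below $q$.

We work on the interval $\mathcal I=[K/\sqrt d,1-\delta]$ of overlaps. Define $p_\theta=\langle p,\theta\rangle$, $\omega=r\mu+\varepsilon$, and

$$
M_n=\begin{cases}r\mu\,\omega^{n-2},&n\text{ even},\\ \omega^{n-1},&n\text{ odd},\end{cases}
\qquad \iota=r+\varepsilon+\frac1K+\frac{\varepsilon^2\sqrt d}{rK}.
$$

On $\mathcal I$ we have $\omega^n=O(\iota M_n)$, and the error (8) is $o(\chi M_q)$. We can make $\iota$ smaller than any given constant. In case 1 of Theorem 3, take $s$ large and $K=s^2$. In case 2, take $K$ to be a large constant. The constants in $O(\cdot)$ below do not depend on $s$ or $K$.

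**Lemma 12.** *Fix $n\ge3$. Let $f$ be bounded and orthogonal, under the Gaussian measure, to polynomials of degree below $n$. Let $F$ have bounded derivatives of orders $1,\dots,n$, and let $\beta=O(\tau)$. For $\mu\in\mathcal I$,*

$$
\mathbb E\big[f(z^*)\nu\xi F(\langle p,X\rangle-\beta\|X\|^2)\big]
=\nu^2\,\mathbb E[f\mathrm{He}_n]\sum_{2j\le n-1}\frac{(-\beta)^j\,\mathbb E[p_\theta^{n-1-2j}]\,F^{(n-1-j)}(0)}{j!\,(n-1-2j)!}+O(\iota M_n).
$$

*Proof.* Let $f_n=\sum_{j\ge n}\mathbb E[f\mathrm{He}_j]\,\mathrm{He}_{j-n}/j!$. Then $\|f_n\|_2\le\|f\|_2$ and $\mathbb Ef_n=\mathbb E[f\mathrm{He}_n]/n!$. Write $Q=\langle p,X\rangle-\beta\|X\|^2$, and let $\partial$ differentiate in $X$ along $\theta$. Gaussian integration by parts turns the left side into

$$
\mathbb E\big[f_n(z^*)\big(n\nu^2\partial^{n-1}F(Q)+\nu\xi\,\partial^nF(Q)\big)\big],\tag{9}
$$

where

$$
\partial^lF(Q)=\sum_{2j\le l}\frac{l!}{j!\,(l-2j)!}(-\beta)^j(p_\theta-2\beta z^*)^{l-2j}F^{(l-j)}(Q).\tag{10}
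$$

In every fixed moment norm, $p_\theta=O(r\mu+d^{-1/2})$ and $Q=O(r)$. Also $\tau\le\varepsilon^2$. By Cauchy–Schwarz, dropping the $\partial^n$ term and the shifts $2\beta z^*$ costs $O(\omega^n)$. Replacing $Q$ by zero then costs

$$
O\Big(r\sum_j\tau^j(r\mu+d^{-1/2})^{n-1-2j}\Big).
$$

For odd $n$, this is $O(rM_n)$. For even $n$, every exponent $n-1-2j$ is at least one, so it is $O(r(r\mu+d^{-1/2})\omega^{n-2})=O((r+1/K)M_n)$. ∎

**Lemma 13.** *In either case of Theorem 3, there are an orientation of $\theta$, a sign $a$, and an interval of biases in $[-B,B]$ of length at least $\alpha s$, for which $|b|\ge L$ and*

$$
D\gtrsim\mu^{k-1}+\lambda\mu\quad\text{for all }\mu\in\mathcal I,\qquad\text{where }\lambda=\sqrt{d/n_*}.
$$

*Proof.* We have $r\gtrsim1$ and $\lambda\le\varepsilon^{k-2}+\chi\varepsilon^{q-2}$. It therefore suffices to prove $D\ge cM_q$ in case 1 and $D\ge c(M_k+\chi M_q)$ in case 2. We use $\Phi^{(i)}=(-1)^{i-1}\mathrm{He}_{i-1}\varphi$ and $\nu^2\ge\delta$. Let $\Lambda_0$ be a large constant, fixed before $s$ and $K$.

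**Case 1.** The numbers $c_q(y)$ sum to zero and are not all zero. Hence some label $y_0$ has $(-1)^qc_q(y_0)>0$. Choose $a=\operatorname{sign}(y_0)$, so that $y_0>0$ after relabeling. Choose biases with

$$
\Lambda-hy_0\in[\Lambda_0,\Lambda_0+1].
$$

Since $h\ge L^2$, these satisfy $b\ge L$.

Apply Lemma 12 to each label in (7), with $n=q$ and $\beta=\tau y$. For $y\ne y_0$, we have $|\Lambda-hy|\to\infty$. By Lemma 7, the main terms of these labels are $o(M_q)$.

For $y=y_0$, Lemma 7 and the choice of $\Lambda_0$ give $(-1)^{i-1}H^{(i)}(\Lambda-hy_0)\ge c$ for $1\le i<q$. Every term of the sum in Lemma 12 thus has sign $(-1)^q$. Since $\mathbb Ep_\theta^l\ge(r\mu)^l$ and $\tau=\varepsilon^2$, the main term of this label is at least

$$
c\sum_j\tau^j(r\mu)^{q-1-2j}\ge c'M_q.
$$

Taking $\iota$ small absorbs the errors.

**Case 2.** Now $h=\chi\to0$ and $\tau=h\varepsilon^2$. Choose $|\Lambda|\in[\Lambda_0,\Lambda_0+1]$, so that $|b|\ge L$. Condition also on $\|\bar x_1\|$. W.o.p., $u_2=1+o(1)$, and the expectation in (7) becomes $E(1)$, where

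$$
E(t)=\mathbb E\Big[y\,\nu\xi\,\Phi\Big(\frac{\Lambda+\langle p,X\rangle-ty(h'+\tau\|X\|^2)}{\varsigma}\Big)\Big].
$$

Here $h'=\tau\|\bar x_1\|^2=h(1+o(1))$ and $\varsigma=1+o(1)$ are fixed by the conditioning. Since $p_\theta$ has mean $r\mu$ and variance $(1+o(1))\varepsilon^2$, the moment $\mathbb Ep_\theta^{n-1}$ lies between two positive constant multiples of $M_n$.

Lemma 12 with $f=\mathbb E[y|z^*]$, $n=k$ and $\beta=0$ gives

$$
E(0)=\nu^2\,\mathbb E[y\mathrm{He}_k]\,\frac{\mathbb E[p_\theta^{k-1}]\,\Phi^{(k-1)}(\Lambda)}{(k-1)!}+O((\iota+o(1))M_k).\tag{11}
$$

To compute $E'(t)$, write each label's contribution in the form (9)–(10), with $n=q$ and $\beta=t\tau y$, and differentiate in $t$. The terms are as follows:

- The $\partial^q$ term, the derivatives of the shifts $2\beta z^*$, and the derivatives of $\beta\|X\|^2$ contribute $O(h\omega^q)$.
- Differentiating $tyh'$ produces the factor $-yh'/\varsigma$ and one more derivative of $\Phi$. Here the terms with $j\ge1$ carry an extra factor $O(h)$.
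- Differentiating $(-\beta)^j$ produces $-\tau y$ for $j=1$. The terms with $j\ge2$ carry an extra factor $O(h)$.

The replacements made in the proof of Lemma 12 now cost $O(\iota hM_q)$. Thus, uniformly in $t\in[0,1]$,

$$
E'(t)=-h\nu^2\,\mathbb E[y^2\mathrm{He}_q]\left(\frac{\mathbb E[p_\theta^{q-1}]\Phi^{(q)}(\Lambda)}{(q-1)!}+\frac{\varepsilon^2\,\mathbb E[p_\theta^{q-3}]\Phi^{(q-2)}(\Lambda)}{(q-3)!}\right)+O((\iota+o(1))hM_q).\tag{12}
$$

If $k=q$, then (12) is $o(M_k)$, and we choose $a$ to make the main term of (11) positive.

If $k>q$, the coefficient in (12) is nonzero by (A3). The two terms in parentheses have the same sign for large $|\Lambda|$. We make the main term positive by choosing the sign of $\Lambda$ when $q$ is even, and the orientation of $\theta$ when $q$ is odd. We then choose $a$ to make the main term of (11) positive, which does not affect $y^2$.

In both situations, integrating (12) and taking $\iota$ small gives $D\ge c(M_k+hM_q)$. ∎

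### D.2 Proof of Theorem 3

**Choosing a neuron.** Each neuron independently has probability at least $c/(1+\sqrt{d/m})$ of having the sign and bias of Lemma 13 together with $\mu_0\ge2K/\sqrt d$. W.o.p. such a neuron exists, and we fix one.

**One step.** Since $\mathbb E[yX]=0$ and $|b|\ge L$, the hypothesis of Lemma 9 holds. By Lemmas 9 and 13, there is a power $P\ge1$ of $L$ such that, for $\mu\in\mathcal I$, we have $\lambda\mu\le PD$ and w.o.p.

$$
\|G\|\le P(\sqrt{md}+mD),\qquad |\langle G,\theta\rangle-mD|\le mD/L^3+P\sqrt m.\tag{13}
$$

To see the second bound, consider the term $\tilde O(md^{-1/2}\hat\mu^{k-2})$ in Lemma 9. It is at most $mD/L^3$ once $\mu\sqrt d$ exceeds a suitable power of $L$. Below that level it is $\tilde O(md^{-(k-1)/2})=\tilde O(\sqrt m)$.

Call a step good if both $G$ and $G'$ satisfy (13). Choose $C_2$ and $C_3$ so that

$$
\eta_t=\min\{\eta,\ \eta'/\|G_t'\|\},\qquad \eta=\frac{\lambda}{dP^4L^6},\qquad \eta'=\frac1{P^2L^6}.
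$$

Since $m\lambda^2/d=m/n_*\le1$, we have $\eta\sqrt{md}\le P^{-4}L^{-6}$.

Condition on a $G'$ satisfying (13). Then $\eta_tmD\le2\eta'$. Indeed, if $mD\ge4P\sqrt m$, then $\|G'\|\ge mD/2$. Otherwise $\eta mD\le4P\eta\sqrt m\le\eta'$.

Put $Z=\eta_t\langle G,\theta\rangle/\mu_t$, with conditional mean $\bar Z=\eta_tmD/\mu_t$. We have $\eta_t^2md\le\bar Z/(P^3L^6)$. On a good step, it follows that

$$
\eta_t\|G\|=o(1),\qquad \eta_t^2\|G\|^2\le6\bar Z/L^6,\qquad |Z-\bar Z|\le\big(\bar Z+\sqrt{\bar Z}\big)/L^3.
$$

If $\eta_t=\eta$, then $\bar Z\gtrsim m\lambda^2/d$. Otherwise, (13) gives $\bar Z\gtrsim\min\{1,\lambda\sqrt{m/d}\}$. So there is a deterministic $\delta_0\in(0,1]$ with

$$
\bar Z\ge\delta_0\gtrsim m/n_*.
$$

**Growth of the overlap.** On a good step,

$$
\Delta_t:=\log\frac{\mu_{t+1}}{\mu_t}=\log(1+Z)-\tfrac12\log(1+\eta_t^2\|G\|^2).
$$

If $\bar Z\ge1$, then $\Delta_t\ge1/2$. If $\bar Z<1$, let $W=(Z-\bar Z)/(1+\bar Z)$. This variable is centered, and $|W|\le2\sqrt{\bar Z}/L^3$ on a good step. Hence

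$$
\Delta_t\ge\bar Z\log2+W-W^2-3\bar Z/L^6\ge\tfrac23\bar Z+W.
$$

Using Hoeffding's lemma in the second case, we obtain in both cases

$$
\mathbb E\big[e^{-L^2\Delta_t}\mathbf 1_{\rm good}\mid\text{past}\big]\le e^{-L^2\delta_0/2}.
$$

Let $T=\lceil4L/\delta_0\rceil$. By Markov's inequality and a union bound, w.o.p.

$$
\log(\mu_t/\mu_0)\ge t\delta_0/2-1/2
$$

for all $t\le T$ up to and including the first exit from $\mathcal I$. Since $e^{-1/2}>1/2$, the exit cannot be through the lower end. Since $\log(\mu_t/\mu_0)\le L$, it must occur by time $T$. The overlap therefore exceeds $1-\delta$ after at most $2mT\lesssim n_*$ examples. ∎

### D.3 Proof of Corollary 4

In the settings of Theorems 1 and 2, Lemma 5 shows that all features have correlation $o(1)$ with $y$, uniformly. Hence $\mathbb E(y-f)^2\ge1-2\mathbb E[yf]\ge1-o(1)$ for every $f\in\mathcal F$.

For the converse, approximate $\mathbb E[y|z^*]$ in mean square by a continuous piecewise linear function that is constant on both tails. On a suitable finite symmetric grid, this function and its reflection are combinations of a constant and the ramps $\sigma(\cdot-t_l)-\sigma(\cdot-t_{l+1})$. This fixes the grid and $A$. The function is Lipschitz, so replacing $\pm\theta$ by the neuron of Theorem 3 changes it by $O(\sqrt\delta)$ in root mean square. For small $\delta$, the class $\mathcal F$ thus contains a predictor within $\delta'/2$ of the Bayes error.

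The empirical risk is a quadratic function of the coefficients. Its polynomially many entries are averages of $\lceil L^2\rceil$ independent bounded variables. By Hoeffding's inequality, w.o.p. all of them are within $L^{-1/4}$ of their means. The empirical and population risks then differ by at most $(1+A)^2L^{-1/4}=o(1)$ uniformly on $\mathcal F$, which proves the claim. ∎
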